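# A Short Proof of the Facet Characterization of the Master Equality Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Fukasawa and Günlük showed that, for $0<r\le n$, the nontrivial facets of the Master Equality Polyhedron $K(n,r)$ correspond to the extreme points of an explicit polyhedron $T$. We give a short, self-contained proof of their theorem.

Given the equations of $T$, each inequality of $T$ just expresses validity at one integer point of $K(n,r)$. As a result, subadditivity of facets needs no separate proof, and the extreme points of $T$ can be identified without finding its extreme rays or comparing coefficients.

## 1 Introduction

For integers $n$ and $r$ with $0<r\le n$, the Master Equality Polyhedron (MEP) is

$$K(n,r)=conv\left\{(x,y)\in\mathbb Z^n_+\times\mathbb Z^n_+:\ \sum_{i=1}^n ix_i-\sum_{i=1}^n iy_i=r\right\}. \tag{1}$$

Its faces include the Master Knapsack Polyhedron and, when $r<n$, the Master Cyclic Group Polyhedron. Aráoz [1] and Gomory [5], respectively, described the nontrivial facets of these two polyhedra by subadditivity conditions. Johnson [6] extended such descriptions to general systems that are closed under addition. The coefficients in (1) are not closed under addition, and the description for MEP, due to Dash, Fukasawa and Günlük [3, Theorem 2.6], includes three-term conditions. Later work on MEP treats several rows [4] and two-slope facets [10]. We know of no proof of the theorem other than the one in [3], which we cite in its version of March 6, 2008.

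In this paper we prove the same theorem by a shorter route. We show at the outset that the coefficient polyhedron $T$ consists of *all* normalized valid inequalities that are tight at certain fixed points. In [3], validity is derived from membership in $T$, but the converse is not used. The converse takes two lines, and it replaces three parts of that proof:

- the exchange arguments showing that facets are subadditive (Lemma 2.9 there);
- the determination of the extreme rays of $T$ (Lemma 2.15);
- the comparison, over several ranges of indices, of an extreme point of $T$ with a combination of facets (Lemma 2.17).

In addition, one observation about an open cone gives both the dimension of MEP and the sign of the right-hand side of a nontrivial facet. It replaces a construction of affinely independent points and an induction on the coefficients (Lemmas 2.1 and 2.11 there).

Two ideas are kept from [3], and both have antecedents in Gomory's work. One is to prove validity by merging terms of a solution (Lemma 2.13 there). The other is to obtain the equations of $T$ by adding two points of a facet and subtracting a short solution (Lemma 2.9 there). For cyclic groups, rewriting subadditivity as validity at a three-term solution is a known device; see Shim and Johnson [9]. Our last step adapts the classical correspondence between facets and extreme points of the reverse polar [1, 2], and we prove it directly.

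In Section 2 we state and prove the theorem. Section 3 closes with a geometric reading of the proof.

## 2 Polyhedral analysis of $K(n,r)$

Fix $0<r\le n$ and let $N=\{1,\dots,n\}$. The only outside results we use are the following textbook facts; see [8].

- The convex hull of the integer points of a rational polyhedron is a polyhedron (Meyer [7]).
- A full-dimensional polyhedron is the solution set of its facet-defining inequalities, and each facet determines its inequality up to a positive factor.
- If $cz\ge\beta$ is valid for a nonempty polyhedron $\{z: c^kz\ge\beta_k,\ k=1,\dots,M\}$, then $c=\sum_k\lambda_kc^k$ and $\beta\le\sum_k\lambda_k\beta_k$ for some $\lambda\ge0$ (Farkas' lemma).

As is customary for the cyclic group polyhedron, we eliminate $y_n$. Let $I=\{s\in\mathbb Z: -n<s\le n,\ s\ne0\}$. Collect the other variables in a vector $z\in\mathbb R^I$, with $z_i=x_i$ and $z_{-i}=y_i$, and put $w(z)=\sum_{s\in I}sz_s$. The equation in (1) reads $y_n=(w(z)-r)/n$. Deleting $y_n$ is therefore an affine bijection from $K(n,r)$ onto

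$$K=conv(S),\qquad\text{where}\quad S=\{z\in\mathbb Z^I_+:\ w(z)-r\in n\mathbb Z_+\}.$$

We write $e_s$ for the unit vectors of $\mathbb R^I$, and set $e_0=0$. Let

$$C=\{d\in\mathbb R^I:\ w(d)>0\ \text{ and }\ d_s>0\text{ for all }s\in I\}.$$

This cone is open, and it is nonempty because it contains the all-ones vector.

**Lemma 2.1** *If $cz\ge\beta$ is valid for $K$ and $c\neq0$, then $cd>0$ for all $d\in C$. In particular, $K$ is full-dimensional.*

**Proof.** If $d\in C$ is integral, then $e_r+tnd\in S$ for all $t\in\mathbb Z_+$, so $cd\ge0$. By scaling and continuity, $cd\ge0$ for all $d\in C$. The inequality is strict because a nonzero linear function has no minimum on an open set. If $K$ lay in a hyperplane $cz=\beta$, this would apply to both $c$ and $-c$, which is impossible. ∎

### 2.1 Statement of the characterization

Following [3], a facet of $K(n,r)$ is *trivial* if it is defined by $x_i\ge0$ for some $i\in N$, or by $y_i\ge0$ for some $i<n$. Otherwise it is *nontrivial*. By adding a multiple of the equation in (1), any inequality can be written with a zero coefficient on $y_n$.

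**Theorem 2.2 (Dash, Fukasawa and Günlük [3])** *Let $0<r\le n$, and let $T$ be the set of all $(\pi,\rho,\pi_o)\in\mathbb R^{2n+1}$ with $\rho_n=0$ and $\pi_o=1$ that satisfy the following, where $i,j,k$ range over $N$:*

$$
\begin{aligned}
\pi_i+\rho_k&\ge\pi_{i-k} &&\text{if } i>k, &&\text{(SA1)}\\
\pi_i+\pi_j&\ge\pi_{i+j} &&\text{if } i+j\le n, &&\text{(SA2)}\\
\pi_i+\pi_j+\rho_k&\ge\pi_{i+j-k} &&\text{if } 1\le i+j-k\le n, &&\text{(SA3)}\\
\pi_i+\pi_{r-i}&=\pi_o &&\text{if } i<r, &&\text{(EP1)}\\
\pi_r&=\pi_o, && &&\text{(EP2)}\\
\pi_i+\rho_{i-r}&=\pi_o &&\text{if } i>r. &&\text{(EP3)}
\end{aligned}
$$

*An inequality $\pi x+\rho y\ge\pi_o$ with $\rho_n=0$ defines a nontrivial facet of $K(n,r)$ if and only if $\pi_o>0$ and $(\pi,\rho,\pi_o)/\pi_o$ is an extreme point of $T$.*

An inequality with $\rho_n=0$ becomes $cz\ge\pi_o$, where $c\in\mathbb R^I$ is given by $c_i=\pi_i$ and $c_{-i}=\rho_i$. We regard $T$ as a set of such vectors $c$, and use the convention $c_0=c_{-n}=0$. Equations (EP1)–(EP3) then form the single family

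$$c_m+c_{r-m}=1\qquad\text{for all } m\in N. \tag{EP}$$

Note that $r-m\in I\cup\{0\}$ for all $m\in N$, since $0<r\le n$.

### 2.2 $T$ as a set of valid inequalities

**Lemma 2.3** *A vector $c\in\mathbb R^I$ belongs to $T$ if and only if it satisfies* (EP) *and $cz\ge1$ is valid for $K$.*

**Proof.** Represent an integer point $(x,y)$ of $K(n,r)$ by the multiset with $x_i$ copies of $i$ and $y_i$ copies of $-i$. We call these multisets *solutions*. They are exactly the multisets of nonzero integers in $[-n,n]$ with sum $r$. The *cost* of a multiset is the sum of $c_s$ over its terms $s$. Thus $cz\ge1$ is valid exactly when every solution costs at least 1.

A *block* is a multiset $\{i,-k\}$, $\{i,j\}$ or $\{i,j,-k\}$, with $i,j,k\in N$, whose sum lies in $N$. Conditions (SA1)–(SA3) say exactly that a block with sum $m$ costs at least $c_m$.

Suppose that (EP) holds and $cz\ge1$ is valid. A block with sum $m$ becomes a solution when we adjoin the term $r-m$ (or nothing, if $m=r$). So the block costs at least $1-c_{r-m}=c_m$, and $c\in T$.

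Conversely, let $c\in T$. We claim that every solution with two or more terms contains a block. As $r>0$, it has a positive term $i$. If the other terms all have the same sign, adding any one of them to $i$ gives a number between $i$ and $r$, so these two terms form a block. Otherwise the other terms include some $j>0$ and some $-k<0$. If neither $\{i,j\}$ nor $\{i,-k\}$ is a block, then $i+j>n\ge k\ge i$. Hence $1\le i+j-k\le j$, and $\{i,j,-k\}$ is a block.

Replacing a block by its sum gives a solution with fewer terms and no greater cost. Repeating this step leads to the solution $\{r\}$, which costs $c_r=1$. So every solution costs at least 1. ∎

### 2.3 Facets and extreme points

The next two lemmas are the two directions of Theorem 2.2.

**Lemma 2.4** *If $cz\ge\beta$ defines a nontrivial facet $F$ of $K$, then $\beta>0$ and $c/\beta$ is an extreme point of $T$.*

**Proof.** The nontrivial facet $F=conv(S\cap F)$ lies in no hyperplane $z_s=0$. So for each $s\in I$ there is a point $u^s\in S\cap F$ with $u^s\ge e_s$. The sum $d$ of these points lies in $C$, and Lemma 2.1 gives $|I|\,\beta=cd>0$. Scale the inequality so that $\beta=1$.

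Let $u^0$ be any point of $S\cap F$. For $m\in N$, put

$$p=e_m+e_{r-m},\qquad q=u^m+u^{r-m}-p.$$

Both vectors are nonnegative and integral. Both lie in $S$, because $w(p)=r$ and

$$w(q)-r=(w(u^m)-r)+(w(u^{r-m})-r)\in n\mathbb Z_+.$$

Thus $cp\ge1$ and $cq\ge1$, while $cp+cq=2$. Hence $cp=1$, which is (EP). By Lemma 2.3, $c\in T$.

Suppose $c$ is the midpoint of $c',c''\in T$. As $c'z\ge1$ and $c''z\ge1$ are valid, both hold with equality on $F$. The affine hull of $F$ is a hyperplane missing the origin, so $F$ spans $\mathbb R^I$. Therefore $c'=c''=c$. ∎

**Lemma 2.5** *If $c$ is an extreme point of $T$, then $cz\ge1$ defines a nontrivial facet of $K$.*

**Proof.** The inequality is valid by Lemma 2.3. By Farkas' lemma, there are facet-defining inequalities $c^kz\ge\beta_k$ and multipliers $\lambda_k>0$ with

$$c=\sum_k\lambda_kc^k,\qquad \sum_k\lambda_k\beta_k\ge1.$$

Some $\beta_k$ is positive, so after renumbering and rescaling we may assume $\beta_1=1$. The facet defined by $c^1z\ge1$ is nontrivial, since its right-hand side is not zero. Hence $c^1\in T$ by Lemma 2.4. Now consider

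$$c'\;=\;c+\lambda_1(c-c^1)\;=\;\lambda_1c+\sum_{k>1}\lambda_kc^k.$$

The first expression shows that $c'$ satisfies (EP). The second shows that $c'z\ge\lambda_1+\sum_{k>1}\lambda_k\beta_k\ge1$ on $K$. So $c'\in T$ by Lemma 2.3. Since $c=(c'+\lambda_1c^1)/(1+\lambda_1)$ is an extreme point of $T$, we conclude that $c=c^1$. ∎

This completes the proof of Theorem 2.2.

## 3 Conclusion

We gave a short proof of the characterization of the nontrivial facets of $K(n,r)$ for all $0<r\le n$. Geometrically, Lemma 2.3 says that $T$ is a face of the reverse polar $\{c: cz\ge1\text{ for all }z\in K\}$. It is the face on which the constraints of the points $e_m+e_{r-m}$, $m\in N$, are tight. Every nontrivial facet, once normalized, lies on this face, and passing to a face creates no new extreme points.
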